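# Views of a Dispute: A Conditional Dichotomy for Objective Acceptance over All Value Graphs

Claude

*Autonomous unpublished manuscript*

Abstract

*In a Value-Based Argumentation Framework (VAF) an argument is objectively acceptable if it survives under every ranking of the values. This paper determines how much of a ranking can matter to an argument, and what it costs to cover all rankings, for VAFs with any number of values and no monochromatic cycle. Both answers are given in terms of the value graph, which records which values attack which. Each ranking gives a* view *of this graph from the value of the argument. The sets of rankings on which an argument can be accepted are exactly those definable from the view. If there are N views, objective acceptance can be decided in time N times a polynomial.*

*The main result is a converse for every class of value graphs. Assuming a non-uniform form of the Exponential Time Hypothesis, objective acceptance is tractable on a class* exactly when N is polynomial in the number of values, *and the boundary stays the same if the attacks must form a forest of binary trees. Assuming a non-uniform form of the Strong Exponential Time Hypothesis, the factor N cannot be reduced to $N^{1-\varepsilon}$, for general VAFs, on any class beyond that boundary. The supporting combinatorial results are unconditional.*

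## 1. Introduction

A committee deciding where to build a hospital will hear appeals to cost, safety, access, employment, heritage and much else. Its members are unlikely to rank these alike, and an advocate would like a case which succeeds whatever their rankings may be. Bench-Capon (2002) showed that such cases exist. He attached values to the arguments of Dung (1995), and called an argument *objectively acceptable* when every audience, that is, every ranking of the values, accepts it. His analysis was mainly for two values. With three he found an argument whose acceptance required agreement on only part of the ranking, and he left the many-valued, or *polychromatic*, case for further work.

Later research has shown that this case is hard. Objective acceptance is coNP-complete (Dunne and Bench-Capon 2004), even when the attacks form a binary tree (Dunne 2007). Dunne (2010) introduced the *value graph*, and used it to group audiences so that fewer than $k!$ rankings of $k$ values need be tried. This gave polynomial time for trees of bounded degree with boundedly many branching nodes. Kim, Ordyniak and Szeider (2011) showed that bipartite value graphs remain hard, and that value graphs of bounded treewidth are easy provided each value has boundedly many arguments. These results do not say which patterns of conflict between values make the problem easy, nor whether there is anything substantially better than trying audiences in turn.

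I answer both questions, subject to hypotheses about the hardness of satisfiability. The starting point is Dunne's idea of grouping audiences. The coarsest grouping that is valid for a given value graph is by what I call the *view*. Write $N$ for the number of views. For VAFs without monochromatic cycles the results are these.

- There are exactly $2^N$ possible statuses for an argument, and its status can be found in time $N$ times a polynomial (Property 7 and Theorem 9).
- Some single tree within the value graph already distinguishes $N^{1/33}$ audiences. If no tree directed towards the argument's value has more than $\ell$ leaves, then $N\le k^{O(\ell^2)}$, and the square is necessary (Theorem 13 and Property 14).
- Under a non-uniform Strong Exponential Time Hypothesis, the factor $N$ cannot be improved to $N^{1-\varepsilon}$ on *any* class of value graphs where it is superpolynomial (Theorem 17).
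- Under a non-uniform Exponential Time Hypothesis, a class of value graphs is tractable if and only if $N$ is polynomial on it. This remains true when the attacks form a forest of binary trees (Theorem 18).

The aim of classifying every class of structures follows Grohe (2007) on constraint satisfaction. The non-uniform hypotheses, stated in Definition 15, are what allow the class to be completely arbitrary. Corollary 19 gives consequences which need only the usual assumptions.

Section 2 contains the definitions, and Section 3 establishes the properties of views. Section 4 works through some examples, beginning with Bench-Capon's three-valued dispute. Section 5 proves the lower bounds and the dichotomy. Section 6 considers what follows for a participant in a dispute, and Section 7 concludes.

## 2. Value Graphs and Views

**Definition 1:** A *VAF* $F$ consists of a finite set of arguments, an attack relation on them, a set $V$ of $k$ values, and a map $val$ from arguments to $V$. An *audience* is a strict total order $\succ$ on $V$. For a given audience, $y$ *defeats* $x$ if $y$ attacks $x$ and it is not the case that $val(x)\succ val(y)$.

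Throughout the paper VAFs have no *monochromatic cycle*, meaning a cycle of attacks within one value. The defeat relation of each audience is then acyclic. So there is a unique preferred extension, and it is given by the rule that *an argument is accepted if and only if none of its defeaters is accepted*. An argument is *objectively acceptable* if all audiences accept it, and *subjectively acceptable* if at least one does. Its *status* is the set of audiences that accept it.

The parties may already agree on a partial order $P$ of the values. An argument is then *objectively acceptable given $P$* if every audience extending $P$ accepts it. The size $|F|$ counts arguments, attacks and values. A VAF is *acyclic* if it has no cycle of attacks. It is *tree-like* if, in addition, each argument attacks at most one argument and is attacked by at most two.

**Definition 2** (Dunne 2010)**:** The *value graph* of a VAF is the directed graph $H$ on $V$ which has an arc $(u,v)$, for $u\ne v$, when some argument of value $u$ attacks some argument of value $v$.

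In this case I say that $u$ *attacks* $v$, and that $v$ is a *target* of $u$. The arc is *effective* for an audience if $u\succ v$. Now fix $H$ and a value $r$, to be thought of as the value of the argument under discussion.

**Definition 3:** The *reach* of an audience is the set of values from which a path of effective arcs leads to $r$, including $r$ itself. Its *view* is the set of effective arcs $(u,v)$ with $v$ in the reach. The number of different views is $N(H,r)$. The number of different views held by audiences extending $P$ is $N(H,r,P)$.

The view determines the reach, which consists of $r$ and the values occurring in the view. We shall also need to know what can be seen when only one route to $r$ is allowed from each value.

**Definition 4:** A *tree* is a subgraph $T$ of $H$, containing $r$ and having no directed cycle, in which $r$ has no outgoing arc and every other value has exactly one, to its *parent*. It need not contain all the values. A *subtree* of $T$ is a tree contained in $T$. A *leaf* is a value of $T$, other than $r$, with no child. The *leaf number* $\ell(H,r)$ is the largest number of leaves of a tree.

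The *$T$-reach* of an audience is the set of values of $T$ whose path to $r$ in $T$ is wholly effective. Its *$T$-view* is the set of effective arcs $(u,v)$ of $H$ with $v$ in the $T$-reach. The number of different $T$-views is $N_T$, and $M(H,r)$ is the maximum of $N_T$ over all trees.

I write $N$, $M$ and $\ell$ when $H$ and $r$ are understood. The view determines each $T$-view, so $M\le N$. Views and $T$-views will also be treated as vectors of bits, with one bit for each arc of $H$.

## 3. Properties of Views

We begin by showing that nothing outside the view matters.

**Property 5:** *In a VAF with value graph $H$, two audiences with the same view agree on every argument whose value is in their reach.*

**Proof:** Let $val(x)$ be in the reach. An attacker $y$ defeats $x$ just when $val(y)=val(x)$ or $(val(y),val(x))$ is in the view. So $x$ has the same defeaters for both audiences, and their values are in the reach. Induction along the acyclic defeat relation gives the result. ∎

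The views can be listed without listing the audiences. In the following algorithm $U$ is the reach found so far, $D$ the view found so far, and $Q$ the set of preferences assumed. The first call is $VIEWS(\{r\},\emptyset,P)$.

**Algorithm 6:** *VIEWS(U, D, Q)*.

1. If every arc into a value of $U$ has been examined on the current branch, output $(D,Q)$ and return.
2. Otherwise examine the first unexamined arc $(u,v)$ with $v\in U$.
3. If $Q\cup\{u\succ v\}$ is acyclic, call $VIEWS(U\cup\{u\},\,D\cup\{(u,v)\},\,Q\cup\{u\succ v\})$.
4. If $Q\cup\{v\succ u\}$ is acyclic, call $VIEWS(U,\,D,\,Q\cup\{v\succ u\})$.

**Property 7:** *Algorithm 6 outputs one pair $(D,Q)$ for each view $D$ of an audience extending $P$. The audiences which extend $P$ and have view $D$ are exactly those extending $Q$. Hence objective acceptance given $P$ can be decided in time $N(H,r,P)\,|F|^{O(1)}$.*

**Proof:** Every audience extending $P$ follows exactly one branch, and it follows the branch ending in $(D,Q)$ just when it extends $Q$. Since $Q$ is acyclic, some audience does so. For such an audience the arcs of $D$ are effective and connect all of $U$ to $r$. Every effective arc into $U$ has been placed in $D$, and its source in $U$. So $U$ is the reach and $D$ is the view.

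Two different branches separate at an arc which belongs to one of their views and not the other. Each branch has length at most $k^2$. By Property 5 it is enough to evaluate the VAF for one audience from each branch. ∎

Thus each view corresponds to a partial order on the values, and parties who agree on that partial order agree about every argument of value $r$. Conversely, arguments can detect everything in the view. The device used is a *relay* of value $w$. This is a pair of arguments $q,p$ of value $w$, in which $q$ is the sole attacker of $p$, so that $p$ is accepted exactly when $q$ has an accepted defeater. I call $q$ the *entry* and $p$ the *exit*. A relay is the shortest of Bench-Capon's even chains.

**Property 8:** *Let $H$ and $r$ be given.*

*(i) From a Boolean circuit $C$ with one input for each arc of $H$, one can build in polynomial time an acyclic VAF with value graph $H$, and an argument of value $r$ which is accepted exactly by the audiences whose view satisfies $C$.*

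*(ii) From a tree $T$ and a Boolean formula $C$ in the same inputs, one can build in polynomial time a tree-like VAF with value graph $H$, and an argument of value $r$ which is accepted exactly by the audiences whose $T$-view satisfies $C$.*

**Proof:** (i) For each arc $e=(u,v)$ we build an argument $y_e$ of value $r$ that is accepted just when $e$ is in the view. Take a relay $R_{w,i}$ of value $w$ for each $w\in V$ and $0\le i<k$. Let an unattacked argument of value $u$ attack the entry of $R_{v,0}$. For every arc $(z,w)$ and every $i\geq1$, let the exit of $R_{z,i-1}$ attack the entry of $R_{w,i}$.

By induction on $i$, the exit of $R_{w,i}$ is accepted just when $e$ is effective and there is an effective walk of $i$ arcs from $v$ to $w$. Effective walks descend in the ranking, so they have fewer than $k$ arcs. Let $y_e$ be the exit of one more relay of value $r$, whose entry is attacked by the exits of all the $R_{r,i}$.

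Now rewrite $C$ using NOR gates with at most two inputs, where a gate with no inputs is true. This increases its size by a constant factor. Make each gate an argument of value $r$, attacked by its inputs, using $y_e$ for the input $e$. These attacks succeed for all audiences, so each gate is accepted just when it is true. All attacks between different values follow arcs of $H$. To ensure that the value graph is exactly $H$, add for each arc a separate pair of arguments, one attacking the other.

(ii) Let $e=(u,v)$. If $v$ is not in $T$, the input $e$ is the constant false. Otherwise take one relay for each value on the path from $v$ to $r$ in $T$, with each exit attacking the next entry. Attack the first entry by an unattacked argument of value $u$. The last exit is accepted just when $e$ is in the $T$-view. Use a fresh copy of this path for each occurrence of the input $e$ in $C$, and finish as in (i). The result is tree-like. ∎

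Every set of bit vectors is defined by some circuit. So Properties 5 and 8 together give a complete description of the statuses in polychromatic frameworks.

**Theorem 9:** *A set of audiences is the status of an argument of value $r$, in some VAF with value graph $H$, if and only if membership of the set depends only on the view. There are exactly $2^{N(H,r)}$ such sets.*

A tree-like VAF of moderate size can use only a few of the routes to $r$, whereas the view takes account of all of them, and there may be exponentially many. The rest of this section shows that one well-chosen tree of routes is nevertheless enough, up to a fixed power. We need two ways of producing many $T$-views.

**Property 10:** *$N_T$ is at least the number of subtrees of $T$. In particular $2^\ell\le M$.*

**Proof:** Given a subtree $S$, rank all the values outside $S$ lowest, and rank $S$ so that each child is above its parent. The arcs of $T$ in the resulting $T$-view are exactly those of $S$. For the second claim, deleting any set of leaves from a tree gives a subtree. ∎

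Call a sequence of distinct values $r=v_0,v_1,\dots,v_s$ *ascending* if each $v_i$ with $i\ge1$ attacks an earlier member. Let $d(v_i)$ be the number of earlier members it attacks, and call $v_i$ a *fork* if $d(v_i)\ge2$. We shall use the elementary fact that in a tree with at most $\ell$ leaves, at most $2\ell$ values have a sibling.

**Property 11:** *In any ascending sequence, (i) $\prod_{i\ge1}d(v_i)\le M^4$, and (ii) there are at most $6\ell$ forks.*

Part (ii) is of a kind familiar from work on directed trees with many leaves (Alon et al. 2009; Daligault and Thomassé 2009).

**Proof:** Let $T$ be the tree in which the parent of $v_i$ is its earliest target in the sequence.

(i) Choose a set $X\subseteq\{v_1,\dots,v_s\}$ of values to be moved. For each $v_i$ let $e(v_i)$ count its earlier targets which are neither its parent nor in $X$. We form audiences by giving numerical ranks, larger numbers being preferred. Values outside the sequence go at the bottom, and each $v_i\notin X$ gets rank $i$. Each $v_i\in X$ gets rank $j+i/(s+1)$, where $v_j$ is chosen to be either its parent or one of the $e(v_i)$ targets just counted.

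Every $v_i$ has rank at most $i$, and a moved value has rank greater than the index of its parent. So all the arcs of $T$ are effective, and the $T$-reach is the whole sequence. For $v_i\in X$, the arc to an unmoved earlier target $v_h$ is then in the $T$-view just when $h\le j$. The $T$-view therefore reveals all the choices, and

$$M\ \ge\ \prod_{v\in X}\bigl(1+e(v)\bigr).$$

Now put each of $v_1,\dots,v_s$ in $X$ independently with probability $1/2$. For a fork $v$, the number $e(v)$ has mean $(d(v)-1)/2$ and is independent of whether $v\in X$. By concavity,

$$\log(1+e(v))\ \ge\ \frac{e(v)}{d(v)-1}\,\log d(v).$$

Taking expectations gives $\log M\ge\frac14\sum_{i\geq1}\log d(v_i)$.

(ii) At most $2\ell$ forks have a sibling in $T$. The others have distinct parents. None of these parents is $r$, because $v_1$ is a child of $r$ and is not a fork. For each of these forks choose a second earlier target.

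Mark each value independently with probability $1/2$. Transfer such a fork to its second target if its parent is marked and its second target is not. This happens with probability $1/4$. The result is still a tree, since parents still precede their children. Each abandoned parent has lost its only child and, being marked, has gained none, so it is now a leaf. Hence there are at most $4\ell$ forks without a sibling. ∎

Next we bound the number of trees. The method is to grow a tree at random in such a way that no tree is very unlikely.

**Property 12:** *The number of trees is at most $M^{32}$, and at most $k^{14\ell}$.*

**Proof:** If $\ell=0$ there is only one tree. So assume that $\ell\ge1$, and hence $M\ge2$.

Trees can be grown as follows. At first only $r$ has *joined*, and it is placed in a queue. When a value $v$ is taken from the queue, it makes an *offer* to every value which attacks $v$ and has not yet joined. Those which accept join as children of $v$, and enter the queue in a fixed order. A given tree $T$ is produced when each value accepts precisely the offer from its parent in $T$. An offer is a *first offer* if its recipient has had none before, and is *repeated* otherwise.

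Fix $T$. For $u\neq r$ in $T$, let $a(u)$ be the number of offers $u$ receives. Let $j$ be the number of these values with $a(u)\ge2$, and let $b$ be the number of values which receive an offer but never join. The order of joining is an ascending sequence in which $a(u)\le d(u)$. So Property 11 gives

$$\prod_u a(u)\le M^4,\qquad 2^j\le M^4,\qquad j\le6\ell. \tag{1}$$

Making each recipient of an offer a child of the value that made its first offer gives another tree $T'$. The $b$ values which never join are leaves of $T'$, so $b\le\ell$.

The growth of $T$ is determined by listing the $j+b\le7\ell$ values which decline their first offer, each with the number of the offer it accepts, or $\infty$. There are at most $k^2$ possibilities for an entry, allowing for a blank. This proves the bound $k^{14\ell}$.

For the other bound, let the answers be given at random. A value $u$ which declines its first offer immediately draws a number $f(u)$, and will accept only its $f(u)$-th offer. The number is $\infty$ with probability $1/2$, and is $a$ with probability $1/(a(a+1))$ for each $a\ge2$. So when $v$ is taken from the queue, the answers to its repeated offers are already known. Call $v$ *routine* if it makes exactly one first offer and none of its repeated offers is accepted. First offers are answered as follows.

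- If $v$ is not routine, each of its first offers is accepted with probability $1/2$.
- If $v$ is routine, its first offer is declined with probability $1/(i+1)^2$. Here $i$ is the number of consecutive routine values on the path from $v$ towards $r$, starting with $v$.

Consider the outcome that produces $T$, with $f(u)=a(u)$ for the values that join late and $f(u)=\infty$ for those that never join. Its probability is a product of four factors. We bound them using (1) and $2^\ell\le M$.

*The draws.* Since $a(a+1)\le a^3$ for $a\ge2$, these contribute at least $2^{-b}\prod_u a(u)^{-3}\ge M^{-13}$.

*First offers made by values that are not routine.* At most $2\ell$ of these come from values making two or more first offers, since their recipients have siblings in $T'$. Each of the others comes from a different value that has a repeated offer accepted, so there are at most $j$ of them. The contribution is at least $2^{-2\ell-j}\ge M^{-6}$.

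*Accepted first offers of routine values.* A routine value has at most one child, so the routine values form disjoint maximal paths in $T$, which I call *runs*. A run starts at $r$ or at a child of a value that is not routine. Such a child accepted either a repeated offer or one of the first offers just counted. So there are at most $1+2\ell+2j$ runs. The acceptances along one run contribute at least

$$\prod_{i\ge1}\Bigl(1-\frac1{(i+1)^2}\Bigr)=\frac12 .$$

In all they contribute at least $2^{-1-2\ell-2j}\ge M^{-11}$.

*Declined first offers of routine values.* Such a value has no child, and so ends its run. If the runs ending in this way have $L_1,\dots,L_t$ values, the contribution is $\prod_i(L_i+1)^{-2}$. Suppose that none of these runs contains $r$. Then they can be cut back independently to any of $0,\dots,L_i$ values, which gives $\prod_i(L_i+1)$ subtrees of $T$. If one of them does contain $r$, then it is the whole of $T$, and adding the value which declined gives a path with $L_1+1$ subtrees. In both cases Property 10 shows that the contribution is at least $M^{-2}$.

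So every tree is produced with probability at least $M^{-32}$, and there are at most $M^{32}$ trees. ∎

**Theorem 13:** *For every value graph $H$ and value $r$,*

$$M\le N\le M^{33}\qquad\text{and}\qquad 2^{\ell}\le N\le k^{6\ell^2+20\ell}.$$

**Proof:** The lower bounds have already been noted. Take any audience. For each value other than $r$ in its reach, choose one arc of the view leaving that value. These arcs form a tree $T$ whose $T$-reach is the whole reach, so the view equals the $T$-view. Hence $N\le\sum_T N_T\le M^{33}$, by Property 12.

The reach, listed from least to most preferred, is an ascending sequence, and so it has at most $6\ell$ forks. No arc of the view leaves $r$. The only arc of the view leaving any other value that is not a fork is its arc in $T$. The arcs leaving a fork $u$ are determined by the set of values in the reach that are ranked below $u$. That set forms a subtree of $T$, and so is determined by its at most $\ell$ leaves.

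The view is therefore specified by $T$ and at most $6\ell$ records, each consisting of a fork and at most $\ell$ leaves. Using $r$ to fill empty places, we obtain $N\le k^{14\ell}\,k^{6\ell(\ell+1)}$. ∎

## 4. Some Examples of Polychromatic Disputes

With two values attacking one another there are two views. Theorem 9 then gives the four familiar statuses: objectively acceptable, indefensible, and acceptable to just one or just the other audience.

Bench-Capon (2002, Section 3) considers a cycle of seven arguments, in which two blue arguments are followed by three red and then two green. In the value graph blue attacks red, red attacks green, and green attacks blue. From blue there are three views, and they settle the first blue argument as follows.

| Preferences | View | First blue argument |
|---|---|---|
| blue $\succ$ green | empty | accepted |
| green $\succ$ blue, green $\succ$ red | (green, blue) | accepted |
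| red $\succ$ green $\succ$ blue | (green, blue), (red, green) | rejected |

In the second row the first green argument stands, and it defeats the second. In the third row the last red argument defeats the first green, which frees the second to defeat the blue. The same three cases suffice for a blue argument in every VAF with this value graph, however large. More generally, a value graph which is a directed cycle on $k$ values has $k$ views.

At the other extreme, suppose that every value attacks every other. The view then amounts to the ordered list of values preferred to $r$, so $(k-1)!\le N\le e\,(k-1)!$.

If $H$ is itself a tree, its views are its subtrees. A *star*, in which $n$ values attack $r$ and there are no other arcs, has $2^n$ views. A path of $2^n$ values, with $n$ further values attacking its far end, has at most $k^2$. So $N$ can be polynomial even when the leaf number is unbounded.

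The last example shows that the quadratic exponent in Theorem 13 is needed.

**Property 14:** *For all $a,b\ge1$ and $L\ge2$ there are $H$ and $r$ with $k=1+aL+b$, $\ell=a+b$ and $N\ge(L/b)^{ab}$.*

**Proof:** Take $a$ disjoint directed paths of $L$ values, each leading into $r$. Add values $z_1,\dots,z_b$, each attacking every value on every path. A tree has at most one leaf on each path, so $\ell\le a+b$. Equality is obtained by taking the whole paths and attaching every $z_t$ to a child of $r$.

Rank $r$ lowest, make all the arcs of the paths effective, and put $z_b\succ\dots\succ z_1$. Let $c_{i,t}$ be the number of values on path $i$ ranked below $z_t$. Independently for each path, these can be any numbers with $0\le c_{i,1}\le\dots\le c_{i,b}\le L$. The view determines them, so $N\ge\binom{L+b}{b}^a\ge(L/b)^{ab}$. ∎

## 5. The Cost of Objective Acceptance

Objective acceptance is in coNP, so a superpolynomial lower bound must rest on some hypothesis. I use those originating with Impagliazzo and Paturi (2001) and Impagliazzo, Paturi and Zane (2001), in the following forms. Here $n$ is the number of variables.

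**Definition 15:**

- *ETH:* for some $\delta>0$, no randomised algorithm decides 3-SAT in time $O(2^{\delta n})$.
- *SETH:* for every $\varepsilon>0$ there is a $q$ such that no randomised algorithm decides $q$-SAT in time $O(2^{(1-\varepsilon)n})$.
- *Non-uniform ETH:* for some $\delta>0$ and all sufficiently large $n$, every Boolean circuit deciding 3-SAT on $n$ variables has size at least $2^{\delta n}$.
- *Non-uniform SETH:* for every $\varepsilon>0$ there is a $q$ such that no algorithm, given $2^{o(n)}$ bits of advice depending only on $n$, decides $q$-SAT in time $O(2^{(1-\varepsilon)n})$ for infinitely many $n$.

The last two forms are used because an arbitrary class of value graphs need not be computable, and may have hard members only at widely separated sizes.

The reduction treats the audience as supplying a truth assignment. The bits of a view are not independent, so they cannot serve as the variables directly. We hash them instead, by a covering argument in the style of Sipser (1983) and Goldwasser and Sipser (1986).

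**Property 16:** *Given $H$, $r$, a CNF formula $\varphi$ on $n\ge1$ variables, and a random string of length polynomial in $k$ and $n$, one can build in polynomial time an acyclic VAF with value graph $H$ and an argument $x$ of value $r$, with the following guarantee. If $N(H,r,P)\ge2^n$, then at least half of the strings are* good*: for every $\varphi$, the argument $x$ is objectively acceptable given $P$ if and only if $\varphi$ is unsatisfiable.*

*If $P$ is empty and a tree $T$ with $N_T\ge2^n$ is also given, the VAF can be made tree-like.*

**Proof:** Let $H$ have $m$ arcs. Let $S\subseteq\{0,1\}^m$ be the set of views of audiences extending $P$ or, for the second claim, the set of $T$-views. Let $h:\{0,1\}^m\to\{0,1\}^n$ be a uniformly random affine map over the field of two elements. Its values are uniform and pairwise independent.

For fixed $z$, the number $Z$ of $y\in S$ with $h(y)=z$ has mean $\mu=|S|/2^n\ge1$, and $\mathbb E Z^2\le\mu+\mu^2$. So

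$$\Pr(Z>0)\ \ge\ \frac{\mu^2}{\mu+\mu^2}\ \ge\ \frac12 .$$

Let the random string specify $2n$ independent such maps $h_1,\dots,h_{2n}$. The sets $h_i(S)$ fail to cover $\{0,1\}^n$ with probability at most $2^n2^{-2n}\le1/2$. When they do cover it,

$$C(y)\ =\ \neg\bigvee_{i=1}^{2n}\varphi\bigl(h_i(y)\bigr)$$

is true throughout $S$ just when $\varphi$ is unsatisfiable. A parity of at most $m$ bits has a formula of size $O(m^2)$, so $C$ has a formula of polynomial size. Apply Property 8. ∎

If $\varphi$ is unsatisfiable then $x$ is objectively acceptable whatever the string, so errors are one-sided and can be reduced by repetition. Also, a new argument of value $r$ attacked only by $x$ is subjectively acceptable just when $x$ is not objectively acceptable. The lower bounds below therefore apply to subjective acceptance as well.

We can now show that Algorithm 6 has the right exponent wherever its running time is superpolynomial.

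**Theorem 17:** *Assume non-uniform SETH. Let $\mathcal S$ be any class of triples $(H,r,P)$ on which $N(H,r,P)$ is not bounded by a polynomial in $k$, and let $0<\varepsilon<1$. Then no algorithm decides objective acceptance given $P$, for arguments of value $r$ in acyclic VAFs with value graph $H$, in time*

$$N(H,r,P)^{1-\varepsilon}\,|F|^{O(1)}$$

*throughout $\mathcal S$.*

*Ordinary SETH is enough if, for every $n$, a member of $\mathcal S$ with $2^n\le N(H,r,P)\le2^{n+o(n)}$ can be computed in time $2^{o(n)}$.*

**Proof:** Choose a sequence of triples in $\mathcal S$ along which $\log N(H,r,P)/\log k\to\infty$. For each put $n=\lfloor\log_2N(H,r,P)\rfloor$. Then $n\to\infty$ and $k=2^{o(n)}$. For these $n$, take as advice the triple and a good string. Property 16 turns any $q$-CNF formula on $n$ variables into a VAF of size $2^{o(n)}$. The supposed algorithm then decides its satisfiability in time $2^{(1-\varepsilon)n+o(n)}$. As $\varepsilon$ does not depend on $q$, this contradicts the hypothesis.

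For the last statement, compute the triple and choose the string at random. ∎

Theorem 13 lets us carry the hardness over to tree-like VAFs, which gives the dichotomy.

**Theorem 18:** *Assume non-uniform ETH. For any class $\mathcal C$ of value graphs the following are equivalent.*

*(i) There is a constant $c$ such that $N(H,r)\le k^c$ for all $H\in\mathcal C$ and all values $r$ of $H$.*

*(ii) The number of audiences accepting an argument can be computed in polynomial time for VAFs with value graph in $\mathcal C$.*

*(iii) Objective acceptance can be decided in polynomial time for VAFs with value graph in $\mathcal C$.*

*(iv) Objective acceptance can be decided in polynomial time for tree-like VAFs with value graph in $\mathcal C$.*

*The hypothesis is used only in passing from (iv) to (i).*

**Proof:** Suppose (i) holds, and run Algorithm 6 with $P$ empty. By Properties 5 and 7 it is enough to count, for each output $(D,Q)$, the audiences extending $Q$. Let $U$ be the reach, let $T$ be a tree on $U$ contained in $D$, and let $B$ be the set of values outside $U$ which attack a value of $U$. The members of $B$ can all be added to $T$ as leaves, so $2^{|B|}\le2^\ell\le N$.

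The preferences in $Q$ involve only $W=U\cup B$. A subset of $W$ which is closed downwards under $Q$ meets $U$ in the empty set or in a subtree of $T$. By Property 10 there are therefore at most $(N+1)N$ such subsets. The number of linear extensions of a non-empty one is the sum, over its maximal elements, of the number for the set with that element removed. So we can count the linear extensions on $W$ by dynamic programming, and multiply by $k!/|W|!$. The total time is $N^3|F|^{O(1)}$, which proves (ii).

Clearly (ii) implies (iii), and (iii) implies (iv).

Suppose finally that (iv) holds and (i) fails. Choose a sequence of pairs $(H,r)$ with $H\in\mathcal C$ along which $\log N/\log k\to\infty$. By Theorem 13 each has a tree $T$ with $N_T\ge N^{1/33}$. Put $n=\lfloor\log_2N_T\rfloor$, so that again $n\to\infty$ and $k=2^{o(n)}$. Fix $H$, $r$, $T$ and a good string for the tree-like case of Property 16. The reduction followed by the algorithm of (iv) decides 3-SAT on $n$ variables in time polynomial in $k$ and $n$. This gives circuits of size $2^{o(n)}$ for infinitely many $n$, contrary to the hypothesis. ∎

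Three consequences need no non-uniform hypothesis. In the third, to *merge* a value which has only one target is to identify it with that target, discarding loops and repeated arcs.

**Corollary 19:**

*(i) Under SETH, there is no $\varepsilon>0$ for which objective acceptance can be decided in time $(k!)^{1-\varepsilon}|F|^{O(1)}$.*

*(ii) Objective acceptance can be decided in time $k^{O(\ell^2)}|F|^{O(1)}$. Under ETH it cannot be decided in time $g(\ell)\,|F|^{o(\ell^2)}$ for any function $g$.*

*(iii) Let $\mathcal C$ be closed under deleting values, deleting arcs and merging. If leaf numbers are bounded on $\mathcal C$, objective acceptance on $\mathcal C$ is decidable in polynomial time. Otherwise it is coNP-hard, even for tree-like VAFs.*

**Proof:** (i) Given $n$, take the complete value graph with the least $k$ such that $(k-1)!\ge2^n$. Then $N\geq2^n$, $k=O(n)$ and $k!\le k^22^n$. Property 16 and the supposed algorithm would decide $q$-SAT, for every $q$, in randomised time $2^{(1-\varepsilon)n}$ times a polynomial.

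(ii) The upper bound follows from Property 7 and Theorem 13. For the lower bound fix $a$, and use Property 14 with $b=a$ and $L=a\lceil2^{n/a^2}\rceil$. Then $\ell=2a$ and $N\ge2^n$. Property 16 turns a 3-CNF formula into a VAF of size $2^{O(n/a^2)}(an)^{O(1)}$, with absolute constants. Taking $a$ large, the supposed algorithm would decide 3-SAT in randomised time $O(2^{\delta n})$ for any given $\delta>0$.

(iii) The bounded case follows from (ii). Otherwise take a tree with at least $n$ leaves in a member of $\mathcal C$. Delete everything outside it, merge every value other than the root and the leaves into its parent, and delete any surplus leaves. This shows that $\mathcal C$ contains the star with $n$ leaves. Every vector in $\{0,1\}^n$ is a $T$-view of that star, with $T$ the star itself. So Property 8(ii), applied to $\neg\varphi$, is a deterministic reduction from unsatisfiability. ∎

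## 6. Strategic Consequences

Bench-Capon gave heuristics for changing the status of an argument in a two-valued dispute by adding an argument. If several arguments may be added, we can say exactly what is achievable with any number of values. An *extension* of a VAF here adds new arguments, and attacks made by new arguments, without changing the value graph.

**Property 20:** *Let $x$ have value $r$. A set of audiences is the status of $x$ in some extension of the VAF if and only if membership of the set depends only on the view.*

**Proof:** Necessity follows from Property 5. For sufficiency, attack each present attacker of $x$ by a new unattacked argument with the same value as that attacker. Then use Property 8 to add an argument of value $r$ which is accepted exactly outside the desired set, and let it attack $x$. ∎

So an advocate who wants two audiences with the same view to disagree about $x$ must introduce a new conflict between values.

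An advocate may instead wish to demonstrate that $x$ is already objectively acceptable. A natural method is to argue by cases, each case being a partial order $Q$ on the values; compare the partial audiences of Bench-Capon, Doutre and Dunne (2007). Within a case, arguments are labelled by repeated use of two rules.

- An argument is *in* if each of its attackers either is *out* or has a value that $Q$ places below its own.
- An argument is *out* if some attacker is *in* and has either the same value or one that $Q$ places above its own.

By induction these labels are correct for every audience extending $Q$. A *proof by cases* for $x$ is a collection of cases, each labelling $x$ *in*, such that every audience extends at least one of them. For this method the cost can be given exactly, and without any hypothesis.

**Property 21:** *In a VAF with value graph $H$, every objectively acceptable argument of value $r$ has a proof with $N(H,r)$ cases. For every $H$ and $r$ there is such an argument, in a VAF of size polynomial in $k$, which has no proof with fewer.*

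**Proof:** Take as cases the partial orders generated by the outputs of Algorithm 6, with $P$ empty. Each decides every arc into its reach. So, by the induction used for Property 5, it labels all the arguments with values in the reach. An objectively acceptable argument must be labelled *in*.

For the lower bound take the arguments $y_e$ of Property 8(i), and add the following arguments of value $r$. For each arc $e$ add $z_e$, attacked by $y_e$, and $g_e$, attacked by both $y_e$ and $z_e$. Add $x$, attacked by all the $g_e$. Every audience accepts one of $y_e$ and $z_e$, so $x$ is objectively acceptable.

A case can label $x$ *in* only by labelling every $g_e$ *out*, and for this it must give some label to every $y_e$. All the audiences extending that case then have the same view. So at least $N$ cases are needed. ∎

## 7. Concluding Remarks

For VAFs without monochromatic cycles, the view identifies exactly which part of a ranking can bear on an argument, once we know which values are in conflict. The number of views fixes the number of possible statuses, and the number of cases needed at worst to show that an argument must be accepted. Under the non-uniform hypotheses of Definition 15, it also fixes which classes of value graphs are tractable and the exponent of the running time on all the others. The boundary does not move when the attacks form binary trees, because one tree of values always distinguishes a fixed power of the number of views.

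The classification concerns restrictions on the value graph, and the hard instances use many arguments of a single value. It therefore leaves room for tractability results, such as those of Kim, Ordyniak and Szeider, which also limit the number of arguments per value. I have not tried to optimise the constant 33, and the exact exponent for tree-like VAFs over a given class of value graphs remains to be determined.
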